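# Limited Independence in Federated Learning with Buffered Asynchronous Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of *FedBuff* by Toghani and Uribe [1] assumes that all $n$ clients have bounded staleness and that updates arrive uniformly. Such arrivals cannot be independent, but they can be $k$-wise independent. For every fixed $k\ge2$, we determine the resulting worst-case complexity up to logarithmic factors. With heterogeneity $\gamma$ and target gradient norm $\epsilon\le\gamma/n$, FedBuff is slower than under independent sampling by the factor
$$1+\big(n\,(n\epsilon/\gamma)^{\lfloor k/4\rfloor}\big)^{1/\lfloor k/2\rfloor}.$$
The lower bound covers all constant stepsizes. It matches the upper bound for one local step, exact gradients, and near-minimal staleness. We also show that the factor $n$ in the staleness term of [1] should be $n^{2/\lfloor k/4\rfloor}$. The published bound is therefore valid, up to constants, exactly when $k\ge8$.

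## I. Introduction

Federated learning trains a shared model on data that remain with many clients. Synchronous methods wait for the slowest participant in every round. FedBuff [2] avoids this wait: clients work at their own pace, and the server moves whenever $K$ updates have accumulated in a buffer.

Toghani and Uribe [1] analyzed FedBuff without bounded gradients. In the notation of Section II, they take $\beta=1/K$, $\eta=1/(Q\sqrt{LT})$, and $T\ge160L(Q+7)(\tau+1)^3$. They bound the average squared gradient norm by a constant times
$$\frac{\sqrt L\,\Delta}{\sqrt T}+\frac{\sqrt L\,(\sigma^2/b+\gamma^2)}{\sqrt T}+\frac{LQ(\tau^2+1)(\sigma^2/b+n^{\chi}\gamma^2)}{T},\tag{1}$$
with $\chi=1$. They remark that $\chi=0$ suffices under uniformly bounded heterogeneity.

Their proof treats each arrival as a fresh uniform sample. Their staleness assumption, however, forces every client to report regularly, which independent samples almost surely fail to do. We ask how much independence the guarantee needs.

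Other analyses change the model. Glasgow and Wootters [3] keep independent arrivals and allow unbounded staleness. The works [4], [5] sample clients independently when jobs are assigned. Closest to ours are two analyses of dependent orders. Wang and Ji [6] use the variance of participation counts, which loses a factor $n$ in the heterogeneity term for uniform arrivals. Our upper bound for $k\le3$ is essentially their argument. Koloskova et al. [7] use windows whose length is inverse to the stepsize, a device we adopt. Their variance is conditioned on the whole past, and $k$-wise independence does not control that quantity.

We show that the cost of limited independence is governed by the largest possible operator norm of a random matrix with $k$-wise independent entries. Table I lists the consequences. To our knowledge, this hierarchy is new even for sequential SGD.

**Table I.** Slowdown relative to $L\Delta\gamma^2/\epsilon^4$ updates, for $H=\lceil\gamma/\epsilon\rceil\ge n$, ignoring logarithms.

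| Independence | Slowdown | No slowdown iff | Least valid $\chi$ in (1) |
|---|---|---|---|
| $k=2,3$ | $n$ | never | none |
| $k=4,5$ | $1+(n^2/H)^{1/2}$ | $H\gtrsim n^2$ | $2$ |
| $k=6,7$ | $1+(n^2/H)^{1/3}$ | $H\gtrsim n^2$ | $2$ |
| $k=8,9$ | $1+(n^3/H^2)^{1/4}$ | $H\gtrsim n^{3/2}$ | $1$ |
| any $k\ge4$ | $\Lambda_k(H)/H$, see (2) | $H\gtrsim n^{1+1/\lfloor k/4\rfloor}$ | $2/\lfloor k/4\rfloor$ |

Section II gives the setting and the results. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

## II. Problem Setup, Algorithm, & Main Results

**⋄ Problem Setup:** The goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $w^0$ with $f(w^0)-\min f\le\Delta$. As in [1], the error is
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2 .$$

**⋄ FedBuff Algorithm:**

1. **Client.** After an arbitrary delay, the client downloads the server's model. It runs $Q$ SGD steps with stepsize $\eta$ and batch size $b$, uploads its initial point minus its final point, and repeats.
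2. **Server.** In round $t$, the server collects $K$ uploads. It subtracts $\beta$ times their sum from $w^t$ to obtain $w^{t+1}$.

We number the uploads $a=0,1,\dots$ and write $I_a$ for the sender. The *schedule* consists of the senders and the download times. It is independent of the data batches, and the functions are fixed before it is drawn.

**⋄ Assumptions & Main Results:** Let $\tau_i^t$ be the index of the last model that client $i$ has downloaded by round $t$, initially $0$.

**Assumption 1 (Bounded Staleness).** *We have $t-\tau_i^t\le\tau$ for all $i,t$. Each $I_a$ is uniform on $[n]$, and any $k$ of the $I_a$ are independent.*

Only the last clause is added to [1]. Put $D=2K(\tau+1)$. Each client downloads during rounds $t-\tau,\dots,t$ and again by round $t+\tau+1$, and it uploads in between. Thus all clients occur among the $D$ arrivals of these rounds. In particular $n\le D$, and $D$-wise independence is impossible for $n\ge2$. Section IV shows that every fixed $k$ is feasible with $K\tau=O(n\log n)$.

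**Assumption 2 (Smoothness).** *Each $f_i$ has an $L$-Lipschitz gradient and attains its minimum.*

**Assumption 3 (Bounded Variance).** *Single-sample gradients are unbiased and have variance at most $\sigma^2$.*

**Assumption 4 (Bounded Population Diversity).** *For all $w$, $\frac1n\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\gamma^2$.*

A problem, meaning functions in any dimension together with a schedule, is *admissible* if it satisfies these assumptions. The constants $c,C$ and those hidden in $\lesssim$ depend only on $k$. Write
$$r=\lfloor k/2\rfloor,\qquad p=\lfloor k/4\rfloor,\qquad v=\frac{\sigma^2}{bQ},\qquad \ell=2+\log(nKT).$$
For an integer $H\ge1$, let $\mu=\min\{n,H\}$, $\nu=\max\{n,H\}$, and
$$\Lambda_k(H)=\nu\Big[1+\big(\mu^{p+1}/\nu^{p}\big)^{1/r}\Big].\tag{2}$$
This quantity is nondecreasing in $H$ and lies between $\nu$ and $2nH$.

**Theorem 1.** *Let $k\ge2$, $0<\epsilon\le\gamma$, and $L\Delta\ge\gamma^2$. Set $H=\lceil\gamma/\epsilon\rceil$ and $A_k=L\Delta\,H\Lambda_k(H)/\epsilon^2$.*

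*(a) There are stepsizes for which every admissible problem has $\mathcal E_T\le\epsilon^2$ once*
$$KT\ge C\Big[A_k+\frac{L\Delta}{\epsilon^2}\Big(\frac v{\epsilon^2}+\frac{D(\gamma+\sqrt v)}{\epsilon}\Big)\Big].$$

*(b) Let $Q=1$, let $n$ be even, and suppose $K\le n\le H^2$ and $K\tau\ge Cn\log n$. If $KT\le A_k$, then for all $\eta,\beta>0$ some admissible problem with exact gradients has $\mathcal E_T\ge\epsilon^2/\ell^{C}$.*

The two parts match up to logarithms when $v\lesssim\gamma^2$ and $D=\tilde O(n+H)$.

**Theorem 2.** *Let $k\ge2$, $\chi\ge0$, $\beta=1/K$, and $\eta=1/(Q\sqrt{LT})$.*

*(a) If $p\chi\ge2$, $L\Delta\ge\gamma^2$, and $T\ge\max\{1/L,\,CL(\tau+1)^2\}$, then every admissible problem satisfies*
$$\mathcal E_T\lesssim\frac{\sqrt L\,\Delta}{\sqrt T}+\frac{\sqrt L\,(v+\gamma^2)}{K\sqrt T}+\frac{L(\tau+1)^2(v+n^\chi\gamma^2)}{T}.$$

*(b) If $p\chi<2$, the ratio of $\mathcal E_T$ to (1) is unbounded over admissible problems, even under the conditions on $\Delta$ and $T$ in (a) and in (1).*

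**Remark 1.** For $k\ge8$, part (a) improves on (1). It gains a factor $K$ in the second term, removes the factor $Q$ from the third, and shortens the burn-in from order $LQ\tau^3$ to $L\tau^2$.

**Remark 2.** Our hard instances satisfy $\|\nabla f_i-\nabla f\|\le\gamma$ everywhere. Hence uniformly bounded heterogeneity does not permit $\chi=0$ for any fixed $k$. This does not contradict [1] in a modified model with fully independent arrivals, such as one where clients may abandon stale jobs.

## III. Convergence Result

Put $\rho=\beta\eta QL$ and $\kappa=\eta L(Q-1)$, and abbreviate $\Lambda=\Lambda_k(H)$.

**Proposition 1.** *If $\rho D\le c$ and $\kappa\le c$, then for every integer $1\le H\le\rho KT$,*
$$\mathcal E_T\lesssim\frac{L\Delta}{\rho KT}+\rho v+\gamma^2\Big(\frac{\rho\Lambda}H+\rho^2\Lambda^2\Big)+(\rho D+\kappa)^2(\gamma^2+v).$$

Let $\zeta_a=\sqrt n\,\mathbf e_{I_a}-\mathbf 1/\sqrt n\in\mathbb R^n$. Let $B(w)$ be the matrix with columns $(\nabla f_i(w)-\nabla f(w))/\sqrt n$. Then
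$$\nabla f_{I_a}(w)=\nabla f(w)+B(w)\zeta_a,\qquad\|B(w)\|_F\le\gamma,\qquad\|B(w)-B(w')\|_F\le L\|w-w'\|.$$
The iterate may be correlated with future arrivals, but $B$ changes slowly along the trajectory. Two lemmas exploit this.

**Lemma 1.** *Let $M\ge n$ and $1\le s\le M$ be integers. Let the columns of $X\in\mathbb R^{n\times H}$ be the sums $M^{-1/2}\sum\zeta_a$ over $H$ fixed disjoint sets of $s$ arrivals. Then $\mathbb E\|X\|_{\rm op}^{2r}\lesssim\Lambda^r$.*

*Proof.* For each column, independently draw $P\sim\mathrm{Poisson}(M)$. Keep a uniformly random subset of $\min\{P,s\}$ of its arrivals, and add fresh uniform clients until there are $P$. Let $X'$ have entries $\sqrt{n/M}\,(\text{count}-M/n)$.

Then $\mathbb E[X'\mid(I_a)]=c'X$, where $c'=\mathbb E\min\{P,s\}/s\ge\Pr(P\ge M)\ge1/2$. By Jensen's inequality, it suffices to bound $X'$. Its moments of degree at most $k$ equal those of a matrix of independent standardized $\mathrm{Poisson}(M/n)$ variables. These moments are bounded because $M\ge n$.

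Let $\Gamma$ be the $\mu\times\mu$ Gram matrix of $X'$. For $1\le e\le r$, expand $\mathbb E\operatorname{tr}(\Gamma-\nu I)^e$ over closed bipartite walks of length $2e$. A term vanishes unless every edge used, and every index used on the side of size $\nu$, occurs at least twice. A surviving walk thus has at most $e+1$ vertices, of which at most $e/2$ are on that side. Hence
$$|\mathbb E\operatorname{tr}(\Gamma-\nu I)^e|\lesssim\mu(\mu\nu)^{e/2}.$$
Since $r-2p\in\{0,1\}$, it follows that
$$\mathbb E\operatorname{tr}\big[\Gamma^{r-2p}(\Gamma-\nu I)^{2p}\big]\lesssim\nu^r\mu^{p+1}/\nu^p.$$
Every eigenvalue $\lambda\ge0$ contributes nonnegatively to this trace, and $\lambda^r\le(2\nu)^r+4^p\lambda^{r-2p}(\lambda-\nu)^{2p}$. Apply this to the largest eigenvalue. ∎

**Lemma 2.** *Let $\|B_j\|_F\le\gamma$ for $j\le H$, and let $\lambda=\|\sum_{j\le H}Z_jZ_j^\top\|_{\rm op}$. Then*
$$\sum_{j\le H}\|B_jZ_j\|^2\le2\gamma^2(\lambda+H\lambda^2)+2\sum_{j<H}\|B_{j+1}-B_j\|_F^2 .$$

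*Proof.* Assume $\lambda>0$. Cut $[H]$ into at most $1+H\lambda$ intervals of length at most $\lfloor1/\lambda\rfloor+1$. On each interval, write $B_j$ as the first matrix plus successive differences. Any fixed matrix $F$ satisfies $\sum_j\|FZ_j\|^2\le\lambda\|F\|_F^2$. So, on that interval,
$$\Big(\sum\|B_jZ_j\|^2\Big)^{1/2}\le\sqrt\lambda\Big(\gamma+\sum\|B_{j+1}-B_j\|_F\Big)\le\sqrt\lambda\,\gamma+\Big(\sum\|B_{j+1}-B_j\|_F^2\Big)^{1/2}.$$
The last step uses that there are at most $1/\lambda$ differences. Square and sum over the intervals. ∎

*Proof of Proposition 1.* Let $g_a$ be the mean of the $Q$ stochastic gradients in upload $a$. Define $w_0=w^0$ and $w_{a+1}=w_a-(\rho/L)g_a$, so that $w^t=w_{Kt}$. Upload $a$ starts from some $w_{\pi(a)}$ with $0\le a-\pi(a)\le D$.

Let $\theta\le1/8$ be a constant chosen below, and assume $\rho D,\kappa\le\theta$. Divide the arrivals into *segments* of length $D$ and *windows* of length $M=D\lfloor\theta/(\rho D)\rfloor$. We use the first $J=\lceil KT/M\rceil$ windows, noting that $J\ge H$ and $JM\le2KT$.

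For a sequence indexed by these windows, or by their segments, let $[\![\cdot]\!]^2$ be the average of $\mathbb E\|\cdot\|^2$. Put
$$Y_j=w_{jM},\qquad G=[\![\nabla f(Y_j)]\!],\qquad\delta=L\max_{s\le M}[\![w_{jM+s}-Y_j]\!].$$
These quantities are finite because gradients grow at most linearly.

*Step 1: local steps.* Let $\tilde w_q$ and $\xi_{a,q}$, for $0\le q<Q$, be the local iterates and gradient noises of upload $a$. Define
$$\xi_a=\frac1Q\sum_q\xi_{a,q},\qquad\omega_a=\frac1{Q(Q-1)}\sum_q\Big\|\sum_{q'<q}\xi_{a,q'}\Big\|,$$
with $\omega_a=0$ if $Q=1$. Both have second moment at most $v$. Given the schedule, the $\xi_a$ are martingale differences.

Unrolling the local steps shows that $R=\frac LQ\sum_q\|\tilde w_q-\tilde w_0\|$ satisfies $R\le\kappa(\|\nabla f_{I_a}(\tilde w_0)\|+\omega_a+R)$. Therefore
$$\|g_a-\xi_a-\nabla f_{I_a}(w_{\pi(a)})\|\le R\le2\kappa\big(\|\nabla f_{I_a}(w_{\pi(a)})\|+\omega_a\big).\tag{3}$$

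*Step 2: staleness.* Consider a segment starting at $w$. Let $\bar u,\bar g,\bar\zeta$ be its means of $\|\nabla f_{I_a}(w_{\pi(a)})\|$, $\|g_a\|$, and $\zeta_a$. Let $\bar g^-$ be the previous segment's $\bar g$, or $0$ for the first segment.

Any two of $w,w_a,w_{\pi(a)}$ are within distance $\rho D(\bar g+\bar g^-)/L$. By Cauchy–Schwarz, the mean of $\|\nabla f_{I_a}(w)-\nabla f(w)\|$ is at most $\gamma(1+\|\bar\zeta\|)$. Thus
$$\bar u\le\|\nabla f(w)\|+\gamma(1+\|\bar\zeta\|)+\rho D(\bar g+\bar g^-).$$
Pairwise independence gives $\mathbb E\|\bar\zeta\|^2\le n/D\le1$, and (3) gives $[\![\bar g]\!]\le2[\![\bar u]\!]+2\sqrt v$. Since $\rho D\le1/8$, both $[\![\bar u]\!]$ and $[\![\bar g]\!]$ are $O(G+\delta+\gamma+\sqrt v)$. Hence $e_a=g_a-\xi_a-\nabla f_{I_a}(w_a)$ satisfies
$$\Big[\!\!\Big[\frac1M\sum_{a\in\text{window}}\|e_a\|\Big]\!\!\Big]\lesssim(\rho D+\kappa)(G+\delta+\gamma+\sqrt v).\tag{4}$$

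*Step 3: client sampling.* Fix $s\le M$ and let $Z_j=\frac1M\sum_{a=jM}^{jM+s-1}\zeta_a$. We claim that
$$[\![B(Y_j)Z_j]\!]^2\lesssim\gamma^2\Big(\frac{\Lambda}{HM}+\frac{\Lambda^2}{M^2}\Big)+\delta^2.\tag{5}$$
For $r=1$, the left side is at most $\gamma^2n/M$, and $\Lambda\ge nH$. For $r\ge2$, split the windows into at most $2J/H$ groups of at most $H$ consecutive windows. Apply Lemma 2 to each group. Lemma 1 gives $\mathbb E\lambda^2\lesssim\Lambda^2/M^2$, which proves (5).

*Step 4: descent.* Define $E_{j,s}$ by
$$w_{jM+s}=Y_j-\frac{\rho M}L\Big(\frac sM\nabla f(Y_j)+E_{j,s}\Big),$$
and put $E=\max_s[\![E_{j,s}]\!]$. Then $\delta\le\theta(G+E)$. Within window $j$,
$$g_a=\nabla f(Y_j)+B(Y_j)\zeta_a+\xi_a+e_a+\big(\nabla f_{I_a}(w_a)-\nabla f_{I_a}(Y_j)\big).$$
So (4) and (5) give $E\le C_1E_0+C_1\theta(G+E)$, where $C_1$ does not depend on $\theta$ and
$$E_0^2=\frac vM+\gamma^2\Big(\frac\Lambda{HM}+\frac{\Lambda^2}{M^2}\Big)+(\rho D+\kappa)^2(\gamma^2+v).$$
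Choosing $\theta\le1/(3C_1)$ yields $E\le\frac32C_1E_0+G/2$. Since $\rho M\le1$, smoothness gives
$$f(Y_{j+1})\le f(Y_j)-\frac{\rho M}{2L}\big(\|\nabla f(Y_j)\|^2-\|E_{j,M}\|^2\big).$$
Summing gives $G^2\le2L\Delta/(\rho KT)+E^2$, and hence $G^2\lesssim L\Delta/(\rho KT)+E_0^2$. Finally, $\mathcal E_T\le2(G+\delta)^2$ and $1/M\lesssim\rho$. ∎

*Proof of Theorem 1(a).* Take $\rho=c/[H\Lambda+v/\epsilon^2+D(\gamma+\sqrt v)/\epsilon]$. Choose $\eta$ so that $\kappa\le\rho D$, and set $\beta=\rho/(\eta QL)$. For $C$ large, $\rho KT\ge H$, and Proposition 1 gives the claim. ∎

*Proof of Theorem 2(a).* Here $\rho K=\sqrt{L/T}\ge\kappa$ and $\rho KT\ge1$. Let $H_0=\lceil n^{1+\chi/2}\rceil$, so that $\Lambda_k(H_0)\le2H_0$. With $H=\min\{H_0,\lfloor\rho KT\rfloor\}$,
$$\frac{\rho\Lambda}H+\rho^2\Lambda^2\lesssim\rho+\rho^2H_0^2+\frac1{(\rho KT)^2}.$$
Insert this into Proposition 1, and use $H_0^2\lesssim n^\chi D^2$ and $\gamma^2\le L\Delta$. ∎

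## IV. Lower Bound

Throughout this section, $Q=1$, gradients are exact, $n=2m\ge K$, and $K\tau\ge Cn\log n$. Put $A=KT$ and $\alpha=\rho K$.

**Proposition 2.** *Suppose $H^2\ge n$, $\rho H^2\le\ell^{-C}$, and $\rho A\ge H\ell^C$. Then some admissible problem satisfies*
$$L\big(f(w^0)-\min f\big)\le\frac{C\gamma^2\rho A}{H^2},\qquad\mathcal E_T\ge\frac{\gamma^2\rho\,\Lambda_k(H)}{H\ell^C}.$$

We hide a large singular value in the arrival counts and build functions whose heterogeneity points along its singular vector.

**⋄ Hiding a Singular Value:**

**Lemma 3.** *Let $m,H\ge C$, and define $\mu,\nu,\Lambda$ with $m$ in place of $n$. There is a random $S\in\{\pm1\}^{m\times H}$ with $k$-wise independent uniform entries such that*
$$\mathbb E\max_{u\in\{\pm1\}^m}\|S^\top u\|^2\gtrsim m\Lambda/\log^2\nu.$$

*Proof.* The maximum is always at least $m\nu$: take $u$ to be a column of $S$, or average over all $u$. We may therefore assume $q=\lfloor c\mu(\mu/\nu)^p\rfloor\ge1$, where $c$ is a small constant.

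Let $\mathsf G$ be an $m\times H$ standard Gaussian matrix. Write its squared singular values as $\lambda_i=\nu+\sqrt{\mu\nu}\,x_i$, for $i\le\mu$. If $\mu\to\infty$ and $\mu/\nu\to y\in[0,1]$, the empirical law of the $x_i$ converges in probability to the law with density
$$\frac{\sqrt{4-(x-\sqrt y)^2}}{2\pi(1+\sqrt y\,x)},\qquad|x-\sqrt y|\le2.$$
This is [8] for $y>0$ and [9] for $y=0$. The density is at least $\sqrt3/(4\pi)$ on $[0,1]$.

Fix $r+1$ disjoint closed intervals of positive length in $[0,1]$. By a subsequence argument, for all large $\mu$, with probability at least $1/2$ each interval contains at least $c_0\mu$ of the $x_i$. On this event we modify the spectrum as follows, and otherwise we leave it unchanged.

Let $\theta=\sqrt{\nu/\mu}$. From the first interval, move $q$ points to $-\theta$ and one point to $\theta q^{1/r}$. For $1\le e\le r$, the power sum $\frac1\mu\sum x_i^e$ changes by at most $4c$. For $e\le2p$, this follows from $q\theta^{2p}\le c\mu$. For $e=r=2p+1$, the new contributions cancel.

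Next, translate the points of the other $r$ intervals by amounts $t_1,\dots,t_r$. Consider the map from $t$ to the $r$ power sums. Its Jacobian determinant at $0$ is bounded away from zero, because multilinearity expresses it as a positive combination of Vandermonde determinants of separated points. Its first and second derivatives are bounded for $|t_j|\le1$. For small $c$, the inverse function theorem therefore gives $|t_j|\le1$ restoring all $r$ power sums. The resulting $\lambda_i'$ are nonnegative, and one of them, say $\lambda'_1$, equals $\nu(1+q^{1/r})\gtrsim\Lambda$.

Let $Z=U\operatorname{diag}(\sqrt{\lambda'})V^\top$, with independent Haar frames $U,V$. The Haar average of a polynomial of degree at most $2r+1$ in $Z$ is a symmetric polynomial of degree at most $r$ in $\lambda'$. It depends only on the first $r$ power sums. Thus $Z$ and $\mathsf G$ have the same moments up to degree $k$. Also $\|Z\|_F=\|\mathsf G\|_F$.

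Apply concentration on the sphere first to the entries of $U$ and then to the rows of $V$. It gives $\max|Z_{ji}|\le C\log\nu$, except with probability $\nu^{-C'}$, where $C'$ can be made as large as needed. On this event, draw independent signs with means $Z_{ji}/(C\log\nu)$. Otherwise draw uniform signs. By Cauchy–Schwarz on the exceptional event, every product of between $1$ and $k$ distinct signs has mean at most $\nu^{-4k}$ in absolute value.

Take $u=\operatorname{sign}(U_1)$, where $U_1,V_1$ are the first columns. Then $u^\top ZV_1=\sqrt{\lambda_1'}\,\|U_1\|_1\gtrsim\sqrt{m\Lambda}$ with constant probability. Jensen's inequality gives the claimed bound for this law.

It remains to remove the biases, which we do as in [10]. For each biased product, add the uniform law conditioned on that product having the opposite sign, with weight equal to the absolute bias. This changes no other bias. The added weight is at most $\nu^{2k}\nu^{-4k}\le1$, so normalization loses at most a factor $2$. ∎

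**⋄ A Base Schedule:** Name the clients $(j,s)$, with *label* $j\in[m]$ and *sign* $s=\pm1$.

By Carathéodory's theorem, some $k$-wise independent uniform law on $\mathbb Z_m^{N_0}$ has at most $(N_0m)^k+1$ outcomes (cf. [11]). Adding a fixed string to all outcomes preserves this property. If that string is chosen uniformly, the probability that some shifted outcome misses a label is at most $((N_0m)^k+1)me^{-N_0/m}$. This is below $1$ for some $N_0=O(n\log n)$. We may thus assume that every outcome contains every label.

A *block* concatenates $2k$ independent copies of this law. We pad it with independent uniform labels to a length $N=O(n\log n)$ divisible by $K$, and add one uniform element of $\mathbb Z_m$ to all its labels. For each label, its first $2k$ signs are uniform subject to having product $-1$. All other signs are independent and uniform.

The *base process* is a sequence of independent blocks. It has three properties:

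- Arrivals are uniform and $k$-wise independent.
- Every block contains every client.
- Given the labels, the signs are uncorrelated and split into independent symmetric groups of size at most $2k$. Each group belongs to one label and one block.

In all our schedules, a client downloads just before it uploads, and every block contains every client. Assumption 1 then holds for $\tau\ge2N/K$, and $w^{t+1}=w^t-(\rho/L)\sum_{a\in\text{round }t}\nabla f_{I_a}(w^t)$.

**Lemma 4.** *For $L=\gamma=1$ and any $\rho,\Delta>0$, some admissible problem has $\mathcal E_T\gtrsim\min\{\Delta,\ \Delta/(\rho A)+\rho\}$.*

*Proof.* Use the base process with $f_{j,s}(y)=y^2/2+sy$ and $y^0=\sqrt{2\Delta}$. Then
$$\mathbb E(y^t)^2=2\Delta(1-\alpha)^{2t}+\rho\alpha\sum_{i<t}(1-\alpha)^{2i}.$$
The first term averages to at least $c\Delta\min\{1,1/(\alpha T)\}$, and it equals $2\Delta$ if $T=1$. If $T\ge2$ and $\alpha T\ge1$, the second averages to at least $c\rho$. ∎

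**⋄ The Hard Instance:**

*Proof of Proposition 2.* Suppose the functions $F_i$ have smoothness and heterogeneity at most $C_1$. Then $\frac{\gamma^2}{C_1L}F_i(Lw/\gamma)$ have parameters $L,\gamma$ and reproduce the dynamics of the $F_i$ with stepsize $\rho/C_1$. So it suffices to work with $O(1)$ parameters and the update $w^{t+1}=w^t-\rho\sum\nabla f_{I_a}(w^t)$.

Fix a large constant $C_2$. If $m\le\ell^{C_2}$, Lemma 4 with $\Delta=\rho A/H^2$ suffices, because $\Lambda\le2nH$. Assume therefore that $m>\ell^{C_2}$.

A *window* now has $M=N\lceil1/(\rho N)\rceil$ arrivals, or $R=M/K$ rounds. The hypotheses give $1\le\rho M\le2$, $\alpha\le1$, $\rho\ge e^{-\ell}$, and $N/M\lesssim\ell^{1-C}$.

The run begins with a *preamble* of $\lceil4\ell\rceil+6H$ windows. It continues with as many *epochs* as fit before round $T$, each consisting of four phases of $H$ windows. The epochs fill at least half of the horizon.

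*Step 1: arrivals in the epochs.* Start from the base process. For each epoch $e$, draw an independent matrix $S_e$ from Lemma 3, and let $u_e$ attain the maximum there.

Give the rounds of each window the weights $\psi_t=\min\{t,R-1-t\}/R$, for $0\le t<R$. In window $i$ of phase 2, let $\Xi_{ji}$ be the weighted sum of the signs with label $j$. Negate those signs if $\Xi_{ji}<0$, and then multiply them by $(S_e)_{ji}$. Any $k$ arrivals meet at most $k$ cells $(e,j,i)$, which receive independent uniform flips. Their joint law is therefore unchanged.

For a round $t$ of epoch $e$, let $X_t$ be the sum of $s\,u_{e,j}$ over its arrivals $(j,s)$. In window $i$ of phase 2,
$$\sum_t\psi_tX_t=\sum_ju_{e,j}(S_e)_{ji}|\Xi_{ji}|.$$
Given the labels, $\Xi_{ji}$ has variance $\gtrsim M/N$, and its fourth moment is at most a constant times its squared variance. Hence $\mathbb E|\Xi_{ji}|\gtrsim\sqrt{M/N}$. By cyclic symmetry, this mean is the same for all cells. Since the $\Xi_{ji}$ are independent of $S_e$, Jensen's inequality gives
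$$\frac1H\sum_{i=1}^H\mathbb E\Big(\rho\sum_{t\in\text{window }i}\psi_tX_t\Big)^2\gtrsim\frac{\rho^2M}{NH}\,\mathbb E\|S_e^\top u_e\|^2\gtrsim\frac{\rho\Lambda}{H\ell^3}.\tag{6}$$

A *script* is a realization of all arrivals in the epochs, together with the vectors $u_e$. Call it *good* if every range of rounds $t_1,\dots,t-1$ in the epochs that avoids phase 2 satisfies
$$\Big|\rho\sum_{t'=t_1}^{t-1}(1-\alpha)^{t-1-t'}X_{t'}\Big|\le\frac1{6H}.\tag{7}$$
The squared coefficients of the signs in (7) sum to at most $\rho$. Condition on the labels and the $S_e$, and apply Hoeffding's inequality to the groups. A script is bad with probability at most $2T^2e^{-c/(\rho H^2)}\le e^{-10\ell}$.

Define the *score* of a good script as $\frac R{4T}\sum(\rho\sum_t\psi_tX_t)^2$, where the outer sum runs over all phase-2 windows. Bad scripts have score $0$. Scores lie in $[0,1]$, and by (6) their mean is $\gtrsim\rho\Lambda/(H\ell^3)$.

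*Step 2: functions for a known good script.* Choose three functions with $1$-Lipschitz derivatives:

- A ramp $\phi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$, with $0\le\phi'\le1$.
- A function $g$ with $|g|\le2$, $|g'|\le1$, and $g(y)=y$ on $[-1,1]$.
- The function $P(z)=-3z/H+\frac12(z-4\rho A/H)_+^2$.

Starting from $y=z=0$, consider the client functions
$$\frac{y^2}2+P(z)+s\,g(y)\sum_eu_{e,j}\phi_e(z),\qquad\phi_e(z)=\phi(z-z_e)-\phi(z-z_e').$$
Here $z_e$ and $z_e'$ are the values of $z$ at the starts of phases 1 and 4 of epoch $e$. We show below that $z$ increases. A ramp therefore has no effect before it is placed, and the definition is not circular.

During the preamble, $y=0$ and $z$ grows by $3\alpha/H$ per round. In epoch $e$,
$$y^{t+1}=(1-\alpha)y^t-\rho\,\phi_e(z^t)X_t,\qquad z^{t+1}=z^t+\frac{3\alpha}H-\rho\,\phi_e'(z^t)\,y^tX_t.\tag{8}$$

We prove by induction that each increment of $z$ lies in $[2\alpha/H,4\alpha/H]$. While this holds, each ramp is crossed within its phase, (8) is valid, and $|y^t|\le1$. In phases 2 and 3, we have $\phi_e=1$ and $\phi_e'=0$, so the claim is immediate there.

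Between consecutive occurrences of phase 2, the coefficient $\phi_e(z^t)$ starts at $1$ and has total variation at most $2$. Summation by parts with (7) bounds the contribution of these rounds to $y^t$ by $1/(2H)$. Phase 3 shrinks the earlier contribution to at most $e^{-H}\le1/(2H)$. The first phase of the first epoch is treated in the same way, starting from $y=0$. Thus $|y^t|\le1/H$ in phases 1 and 4. Since $|\rho X_t|\le\alpha$, the induction is complete.

In a phase-2 window, (8) gives
$$\rho\sum_t\psi_tX_t=\sum_t\big((1-\alpha)\psi_t-\psi_{t-1}\big)y^t,$$
with $\psi_{-1}=0$. The coefficients are at most $2/R$ in absolute value. By Cauchy–Schwarz,
$$\frac1T\sum_{t<T}(y^t)^2\ge\text{score}.\tag{9}$$

These functions depend on the script, which an admissible problem does not allow. We remove this dependence by making the iterate record a short name for the script.

*Step 3: short names.* By Carathéodory's theorem, we can replace the law of the script by one with at most $(nA)^k+2\le e^{k\ell}$ outcomes. The replacement preserves the mean score and all $k$-dimensional arrival marginals.

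Use seeds of $m_0=\lceil2(k+10)\ell\rceil$ bits. Assign $\lfloor2^{m_0}\pi\rfloor$ seeds to each script of probability $\pi$. For an unassigned seed, draw the script from the normalized remaining mass. A uniform seed then produces exactly the required law. The unassigned seeds have total probability at most $e^{-10\ell}$.

*Step 4: recording the seed.* Draw the preamble from the base process. Add coordinates $x_1,\dots,x_{m_1}$, initially $0$, where $m_1=(k+1)m_0\le m$. Let $W$ be the even function with $W(0)=0$ and
$$W'(x)=-\min\{x,1/H\}\quad(0\le x\le3),\qquad W'(x)=x-3-1/H\quad(x\ge3).$$
Every client receives the term $\sum_lW(x_l)$. For $j\le m_1$, client $(j,s)$ also receives $-sx_j/(2H)$.

Let $s_{j,t}$ be the sum of the signs with label $j$ in round $t$. Put $t_*=\lceil4\ell\rceil R$ and
$$\Upsilon_j=\rho\sum_{t<t_*}(1+\alpha)^{-t-1}s_{j,t}.$$
The recursion for $x_j$ is linear until its first exit from $[-1/H,1/H]$. For $t\le t_*$, up to and including that exit,
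$$\big|2Hx_j^t-(1+\alpha)^t\Upsilon_j\big|\le1.$$
Since $(1+\alpha)^{t_*}\ge e^{2\ell}$, the condition $|\Upsilon_j|\ge\rho$ forces an exit by time $t_*$, with the sign of $\Upsilon_j$. After that, whatever the arrivals, $|x_j|$ grows by at least $\alpha/(2H)$ per round until it reaches $[3,4]$. This happens within the preamble, and $|x_j|$ then stays in $[3,4]$ forever.

Given the labels, $\Upsilon_j$ is a sum of independent symmetric terms of size at most $2k\rho$. Its variance is $\gtrsim\rho^2M/N$. The Berry–Esseen theorem gives $\Pr(|\Upsilon_j|<\rho)\lesssim\sqrt{N/M}$. So the event $\mathcal S=\{\min_j|\Upsilon_j|\ge\rho\}$ has probability at least $1/2$.

Let $o_j=\operatorname{sign}\Upsilon_j$, breaking ties by the first sign with label $j$. Split the $o_j$ into $m_0$ tuples of size $k+1$. The seed is the vector of their products, and the epochs follow the script it selects. After the epochs, use an independent base process.

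Fix at most $k$ preamble arrivals and condition on the labels. Each tuple contains a label that none of these arrivals carries. Negating all preamble signs of that label preserves the law and flips one seed bit. It changes neither the chosen arrivals nor $\mathcal S$. Thus the seed is uniform and independent of both. Consequently, the whole arrival sequence is uniform and $k$-wise independent.

*Step 5: a single instance.* For $o\in\{\pm1\}^{m_1}$, define
$$\mathcal B_o=\{x:\ o_lx_l\in[3,4]\text{ for all }l\},\qquad\Psi_o(x)=\big(1-\operatorname{dist}(x,\mathcal B_o)^2\big)_+^2.$$
The $\Psi_o$ have disjoint supports. Their gradients are bounded and Lipschitz with absolute constants. On $\mathcal B_o$, we have $\Psi_o=1$ and $\nabla\Psi_o=0$.

If the seed of $o$ is assigned to a good script, let $h_j^o=\sum_eu_{e,j}\phi_e$ for that script. Otherwise let $h_j^o=0$. Define
$$f_{j,s}(x,y,z)=\sum_lW(x_l)+\frac{y^2}2+P(z)+s\Big[g(y)\sum_o\Psi_o(x)h_j^o(z)-\frac{x_j}{2H}\Big],$$
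omitting the last term when $j>m_1$.

These functions are deterministic, coercive, and $O(1)$-smooth. The bracket has gradient $O(1)$ and cancels in the average. Hence the heterogeneity is uniformly $O(1)$, and $\|\nabla f\|\ge|y|$. The initial gap is $O(m_1/H+\rho A/H^2)=O(\rho A/H^2)$.

During the preamble, every $h_j^o$ and its derivative vanish at the iterate, so $x$ evolves as in Step 4. On $\mathcal S$, the point $x$ then remains in its box, and $(y,z)$ evolves as in Step 2. By (9) and the independence of the seed from $\mathcal S$,
$$\mathcal E_T\ge\tfrac12\big(\mathbb E[\text{score}]-e^{-10\ell}\big)\gtrsim\frac{\rho\Lambda}{H\ell^3}.\qquad∎$$

*Proof of Theorem 1(b).* Normalize $L=\gamma=1$ and take $C'$ large. Lemma 4 proves the claim unless both $\rho$ and $\Delta/(\rho A)$ are at most $\epsilon^2\ell^{-C'}$. In that case the hypotheses of Proposition 2 hold. Apply it with heterogeneity $\gamma'$, where $\gamma'^2=\Delta H^2/(C\rho A)\le1$. The initial gap is at most $\Delta$, and
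$$\mathcal E_T\gtrsim\frac{\Delta H\Lambda}{A\ell^C}\ge\frac{\epsilon^2}{\ell^C}.\qquad∎$$

*Proof of Theorem 2(b).* Let $n\to\infty$ through even values. Take $K=Q=\gamma=1$, $\sigma=0$, $\tau=\lceil Cn\log n\rceil$, and
$$H=\lceil n^{1+\chi/2}\rceil,\qquad\rho=H^{-2}(\log n)^{-C'},\qquad T=\lceil H^2/\rho\rceil,\qquad L=\rho^2T.$$
The prescribed stepsizes give $\beta\eta L=\rho$. The conditions on $T$ hold because $T/L\ge n^4$ and $LT\ge1$. For large $C'$, Proposition 2 applies, and we may take $L\Delta$ to be a constant at least $1$. Every term of (1) is then $O(H^{-2})$, whereas
$$\mathcal E_T\ge H^{-2}\,n^{(1-p\chi/2)/r-o(1)}.$$
The ratio diverges when $p\chi<2$. ∎

## V. Conclusion

We determined, up to logarithms, the worst-case cost of $k$-wise independent arrivals for FedBuff, and the exact power of $n$ needed in the guarantee of [1]. Every fixed $k$ leaves a polynomial slowdown at some accuracies. The lower bound uses no stale update, so it also applies to minibatch SGD. It is proved for constant stepsizes, one local step, and $n\le\lceil\gamma/\epsilon\rceil^2$. Removing these restrictions and the logarithmic gap remains open, as does the sharp dependence on $\tau$ when $K\tau$ is much larger than $n+\gamma/\epsilon$.
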